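\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\textit{Proof:}}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}

\title{Exact Sliding-Window Detection Thresholds for Quantized Zero Dynamics Attacks against Generic SISO Sampled-data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero dynamics attack that must pass through an input quantizer cannot in general follow the zero dynamics exactly, and so it leaves a trace in the sampled output. In this paper, we determine how small this trace can be kept. We consider stable single-input single-output plants with nonzero dc gain, and attacks that make the state unbounded while the output error stays bounded. The detector averages a continuous fading-memory statistic of this error over long sliding windows. For almost every sampling period at which unstable zeros $\lambda_i$ exist and are simple and nonresonant, we obtain the exact threshold of every such detector. It is the level at which the accepted rounding error patterns of length $n$ fill, to exponential order, the fraction $\prod_i|\lambda_i|^{-n}$ of all patterns. For the windowed $\chi^2$ detector and quantization width $d$, the root-mean-square threshold lies between $|CB|d/\sqrt{2\pi\ee}$ and $|CB|d/\sqrt{12}$. It equals the former up to a relative error of $10^{-6}$ when $\prod_i|\lambda_i|\ge3$. An example shows that exceptional sampling periods do occur.
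\end{abstract}

\section{Introduction}

Control loops are increasingly closed over communication networks, and an adversary with access to such a network can harm the physical plant. A basic task in the security of cyber-physical systems is thus to find the limits of detection, that is, to tell which attacks a monitor can expose and which it cannot \cite{Pas13,Tei15,Bai17}.

Zero dynamics attacks are an extreme case. They excite the unstable zeros of the plant, so that the state diverges while the output hardly changes \cite{Tei15}. Sampled-data systems are particularly exposed, because sampling can create unstable zeros even when the continuous-time plant has none \cite{Ast84,Shi22}.

In a digital loop, however, the attack signal must be quantized like any other input. Kimura and Ishii \cite{KI} observed that this may reveal the attack, and suggested that there is a tradeoff between security and control performance. They also showed how the attacker can respond. Using dynamic quantizers \cite{Azu08} and a modified zero dynamics, they constructed attacks whose output error is at most about $|CB|d$, where $d$ is the quantization width and $CB$ is the first Markov parameter. Their results are upper bounds for particular attacks. They leave open how much protection quantization provides against \emph{all} attacks.

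We answer this question for sliding-window detectors, such as the windowed $\chi^2$ test \cite{Tun18}. The plant is single-input single-output and stable, with nonzero dc gain. Our results hold for almost every sampling period at which unstable zeros $\lambda_i$ exist, are simple, and are nonresonant, meaning that no quotient of two of them is a root of unity. Let $h=\sum_i\log|\lambda_i|$. We prove the following.
\begin{enumerate}
\item For every diverging trajectory of the unstable zero dynamics, the closure of its blocks of length $n$, taken modulo $d$, fills at least the fraction $\ee^{-hn}$ of the torus (Theorem~\ref{th:conv}).
\item For every continuous fading-memory statistic, this volume constraint alone determines the infimal long-window average over diverging attacks with bounded output error (Theorem~\ref{th:main}).
\item The mean-square threshold is at least $(CBd)^2/(2\pi\ee)$. It exceeds this value by a factor of at most $1+10^{-6}$ when $\ee^h\ge3$ (Corollary~\ref{cor:chi}).
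\end{enumerate}
The second result is a counterpart of the data-rate theorem \cite{Nai07}. Unstable poles demand information at a certain rate, whereas unstable zeros give the attacker $h$ nats per sample with which to shape its rounding errors.

The problem concerns the distribution of exponential sequences modulo one. Pisot numbers \cite{Pis38} show that the first result cannot hold for all zeros. For a rational $\lambda=p/q>1$ in lowest terms with $q\ge2$, the fractional parts of $\xi\lambda^k$, $\xi>0$, cannot stay in an interval shorter than $1/p$ \cite{FLP95}. For almost every real $\lambda$, the argument of Erd\H{o}s and Kahane \cite{Erd40,Kah71} bounds the average distance from $\xi\lambda^k$ to the integers away from zero, with a constant that is not sharp. We keep their idea of excluding parameters by counting trajectories, but we need the exact exponential rate of the count. It comes from large deviation estimates in which the fractional parts behave like independent uniform variables. A related question for integer lacunary sequences was raised in \cite[Problem~2.6]{Ais20}. Our estimates rest on entropy methods from fractal geometry \cite{Hoc14,Shm19,Rap23,CS24}.

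In Section~\ref{sec:prob}, we introduce the system, the attacks and the detectors. Section~\ref{sec:mod} develops the estimates for the zero dynamics modulo $d$. The main results are in Section~\ref{sec:main}. Section~\ref{sec:ex} treats an example, and Section~\ref{sec:concl} concludes the paper.

\textbf{Notation}: We write $\T=\R/\Z$, and $|K|$ for the Haar probability measure of $K\subset\T^n$. Sequences are indexed by $\Z$, and $l_\infty$ is the space of bounded ones. The shift is $(\sigma a)[k]=a[k+1]$, and $a_{[k,k+n)}=(a[k],\dots,a[k+n-1])$. Real vectors are reduced modulo one when they appear as points of a torus. For $f$ on $\T^\ell$, the function $f^{\otimes n}$ on $\T^{n\ell}$ is the product of the values of $f$ on the $n$ consecutive blocks. Entropy and mutual information, in nats, are $H$ and $I$. The letter $c$ denotes positive constants that may change from line to line.

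\section{Problem formulation}\label{sec:prob}

\subsection{Sampled-data system under quantized input}

We use the model of \cite{KI}. The single-input single-output plant
\[
\dot x(t)=A_cx(t)+B_c(v(t)+b(t)),\qquad y(t)=Cx(t)
\]
has order $n_x$. It is driven through a zero-order hold and sampled with period $T>0$. The control input $v[k]$ and the attack $b[k]$ take values in $d\Z$, and $b[k]=0$ for $k<0$. Put
\[
A=\ee^{A_cT},\qquad B=\int_0^T\ee^{A_c\tau}d\tau\,B_c,\qquad P(z)=C(zI-A)^{-1}B .
\]
The attack changes the sampled output by the \emph{output error} $Pb$, where $P$ acts by convolution.

\subsection{Quantized attacks and detectors}

We call $b$ \emph{admissible} if $Pb$ is bounded and the deviation of the state caused by $b$ is unbounded. In the terms of \cite{KI}, such an attack is $\epsilon$-stealthy for some $\epsilon$ and is $\{H_k\}$-disruptive for every $\{H_k\}$.

A \emph{statistic} is a map $\phi:l_\infty\to[0,\infty)$ with fading memory. This means that on each ball of $l_\infty$, it is continuous for pointwise convergence. Any nonnegative continuous function of finitely many samples of a stably filtered signal is an example. The detector averages the statistic over a sliding window, and so the \emph{level} of an attack is
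\begin{equation}\label{eq:J}
J_\phi(b)=\lim_{n\to\infty}\ \sup_{k\ge0}\ \frac1n\sum_{j=k}^{k+n-1}\phi(\sigma^jPb).
\end{equation}
The limit exists by subadditivity. If the alarm threshold is below $J_\phi(b)$, then it is exceeded for every window length. If it is above $J_\phi(b)$, then it is never exceeded once the window is long enough. The windowed $\chi^2$ detector corresponds to $\phi(y)=y[0]^2$.

\textit{Problem}: Given the plant, $T$, $d$ and $\phi$, find the detection threshold $J_\phi^*=\inf\{J_\phi(b):b\text{ is admissible}\}$.

In all proofs, we rescale the input so that $d=1$.

\subsection{Unstable zero dynamics}

The following assumption is in force throughout the paper.

\begin{assump}\label{as:1}
The matrix $A_c$ is Hurwitz, and the dc gain $-CA_c^{-1}B_c$ is nonzero.
\end{assump}

Let $\lambda_1,\dots,\lambda_r$ be the zeros of $P$ of modulus larger than one. Let $\mathcal T$ be the set of periods for which $r\ge1$, these zeros are simple, and no quotient $\lambda_i/\lambda_j$ with $i\ne j$ is a root of unity. For $T\in\mathcal T$, put
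\[
h=\sum_{i=1}^r\log|\lambda_i|,\qquad V=\Big\{\text{real sequences } a[k]=\sum_{i=1}^r\xi_i\lambda_i^k\Big\}.
\]

The last two conditions in the definition of $\mathcal T$ are easy to check. Let $\nu_T(z)=\det(zI-A)P(z)$. Suppose that for one period, $\nu_T$ has $n_x-1$ distinct nonzero roots, no two of which have a root of unity as their quotient. Discriminants and resultants are analytic in $T$, so the two conditions then fail for at most countably many periods.

We call $T\in\mathcal T$ \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] $CB\neq0$, and $P$ has no zero on the unit circle.
\item[(R2)] The derivatives $\dot\lambda_i$ with respect to $T$ are nonzero, and every equality $|\lambda_i|=|\lambda_j|$ that holds at $T$ also holds near $T$.
\item[(R3)] For every integer $Q\ge1$ there is $c$ such that, for all large $n$ and all $i$, we have $|p(\lambda_i)|\ge\ee^{-cn}$ for every nonzero polynomial $p$ of degree less than $n$ with coefficients in $\{-Q,\dots,Q\}$.
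\end{enumerate}

\begin{lem}\label{lem:reg}
Almost every $T\in\mathcal T$ is regular.
\end{lem}
\begin{proof}
The coefficients of $\nu_T$ are analytic in $T>0$, and that of $z^{n_x-1}$ is $CB$. As $T\to\infty$, we have $\nu_T(z)\to-CA_c^{-1}B_c\,z^{n_x-1}$. So for large $T$, we have $CB\ne0$ and all roots lie inside the unit circle. Hence neither $CB$ nor the resultant of $\nu_T(z)$ and $z^{n_x-1}\nu_T(1/z)$ vanishes identically. This gives (R1) outside a countable set.

Where (R1) holds, simple unstable zeros are locally analytic in $T$. None of them is locally constant, since otherwise it would be a root of $\nu_T$ for all $T$. The functions $\dot\lambda_i$ and $|\lambda_i|^2-|\lambda_j|^2$ are analytic, so (R2) also holds outside a countable set.

For (R3), consider an interval of periods on which $\lambda_i$ is bi-Lipschitz and $|\lambda_i|\ge1+2\epsilon$, where $0<\epsilon<1$. The reversal of $p$ has modulus at least one at the origin, and at most $Q/(1-|z|)$ in the unit disk. By Jensen's formula, $p$ has at most $k_0=k_0(Q,\epsilon)$ roots of modulus at least $1+\epsilon$. There are at most $(2Q+1)^n$ polynomials. So the periods for which $\lambda_i$ is within $(4Q+2)^{-n}$ of such a root of some $p$ have measure $O(2^{-n})$. For all other periods, $|p(\lambda_i)|\ge\epsilon^n(4Q+2)^{-k_0n}$. The Borel--Cantelli lemma completes the proof.
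\end{proof}

Every admissible attack is a rounded trajectory of the unstable zero dynamics, in the following sense.

\begin{lem}\label{lem:dec}
Let $T$ be regular. An attack $b$ is admissible if and only if $b=w-a$ with $w\in l_\infty$ and $a\in V\setminus\{0\}$. In that case, $Pb=Pw$.
\end{lem}
\begin{proof}
Since $A$ is stable and $B\ne0$, the state deviation is bounded exactly when $b$ is. Nonzero elements of $V$ are unbounded and satisfy $Pa=0$, which proves sufficiency and the last claim. Conversely, let $b$ be admissible. By (R1), $P$ is invertible on $l_\infty$, so $Pb=Pw$ for some $w\in l_\infty$. Then $a=w-b$ satisfies $\nu_T(\sigma)a=0$ and is bounded as $k\to-\infty$. Thus $a\in V$, and $a\neq0$ because $b$ is unbounded.
\end{proof}

\section{Zero dynamics modulo the quantization width}\label{sec:mod}

In this section, $T$ is a fixed regular period. We show that a random trajectory of the zero dynamics, taken modulo one, has the large deviations of independent uniform variables up to the exponential rate $h$.

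\subsection{Spaces of trajectories and their averages}

Later we will perturb $T$, and this produces terms of the form $k\lambda_i^k$. So let $\hat V\supset V$ be the space of real sequences
\[
a[k]=\sum_i(\xi_i+\eta_ik)\lambda_i^k,\qquad\text{with norm }|a|^2=\sum_i(|\xi_i|^2+|\eta_i|^2).
\]
On $\hat V$, we have $\sigma=\Theta E=E\Theta$. Here the isometry $\Theta$ multiplies $(\xi_i,\eta_i)$ by $\zeta_i=\lambda_i/|\lambda_i|$, and $E$ maps $(\xi_i,\eta_i)$ to $|\lambda_i|(\xi_i+\eta_i,\eta_i)$. For some $\vartheta<1$,
\begin{equation}\label{eq:decay}
\|\sigma^{-k}\|\le c\vartheta^k\quad(k\ge0),\qquad \sum_{k\le0}|a[k]|\le c|a| .
\end{equation}
Let $\cG$ be the compact set of $E$-invariant subspaces $W\subset\hat V$, and put $h(W)=\log\det(E|_W)$. This function takes finitely many values and is locally constant. Note that $\sigma W=\Theta W\in\cG$, that $h(\sigma W)=h(W)$, and that $h(V)=h$.

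For $F:\T^n\to[0,\infty)$, let $\M_R^WF(\theta)$ be the mean of $F(\theta+a_{[0,n)})$ over the ball $\{a\in W:|a|\le R\}$. We omit $W$ when it is clear. By inclusion of balls,
\begin{equation}\label{eq:balls}
\M_RF(\theta+a_{[0,n)})\le (R'/R)^{\dim W}\M_{R'}F(\theta)\qquad\text{if } a\in W \text{ and } R+|a|\le R'.
\end{equation}
By covering one ball with copies of another, changing $R$ alters $\sup_\theta\M_RF(\theta)$ by at most a constant factor. We call $F>0$ \emph{$L$-smooth} if $\log F$ is $L$-Lipschitz for the $l_1$ distance.

\begin{lem}\label{lem:casc}
Let $W\in\cG$, let $m$ be sufficiently large, and put $W_j=\sigma^{jm}W$. Let $F_0,\dots,F_{n-1}$ be $L$-smooth on $\T^m$, and let $F=F_0\otimes\dots\otimes F_{n-1}$. Then
\[
\sup\M^W_{R/2}F\le c^n\prod_j\sup\M^{W_j}_RF_j,\qquad
\inf\M^W_{2R}F\ge c^{-n}\prod_j\inf\M^{W_j}_RF_j ,
\]
where $c$ depends on $L$ and $R$ but not on $m$, $n$ or $W$.
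\end{lem}
\begin{proof}
Let the $U_j$ be independent and uniform on the balls of radius $R$ in $W_j$, and put $U=\sum_j\sigma^{-jm}U_j$. For large $m$, we have $|U-U_0|\le R/2$. So the density of $U$ equals that of $U_0$ on the ball of radius $R/2$, never exceeds this value, and vanishes outside the ball of radius $2R$. It is therefore enough to bound $\Ex F(\theta+U_{[0,nm)})$.

On block $j$, the terms of $U$ with index larger than $j$ have total $l_1$ norm at most $cR$ by \eqref{eq:decay}. Deleting them changes the factor $F_j$ by a bounded ratio. After this deletion, integrate over $U_{n-1},\dots,U_0$ in turn.
\end{proof}

\subsection{Counting approximate integer relations}

Dependence modulo one is caused by integer vectors that nearly annihilate $W$. We show that there are few of them. Fix $\ell$ and $Q$, and consider the alphabet $\mathcal A=\{-Q,\dots,Q\}^\ell$. A \emph{weight} for $W$ is a function $\mu:\mathcal A\to[0,1]$ whose sum is at most $\ee^{\ell h(W)}$. A word $p=(p_1,\dots,p_n)\in\mathcal A^n$, read as a vector of length $n\ell$, defines the functional $\pi_W(p):a\mapsto\sum_{k=0}^{n\ell-1}p[k]a[k]$ on $W$. Let
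\[
\Sigma_n(W)=\sup\sum_{p:\ |\pi_{W'}(p)-x|\le1}\ \prod_{j=1}^n\mu_j(p_j).
\]
The supremum is over the spaces $W'=\sigma^{t\ell}W$ with $t\in\Z$, the functionals $x$ on $W'$, and the weights $\mu_1,\dots,\mu_n$ for $W$.

\begin{prop}\label{pr:count}
We have $\sup_{W\in\cG}\Sigma_n(W)\le\ee^{o(n)}$ as $n\to\infty$.
\end{prop}

For $\dim W=1$ and identical weights, this follows from Shmerkin's theorem on $L^q$ dimensions \cite{Shm19}; see \cite{CS24} for similarities in higher dimensions. We need unequal expansion rates, Jordan blocks and time-varying weights, and so we give a direct proof. It follows Hochman's strategy \cite{Hoc14}, with nonconformal cells as in \cite{Rap23}.

\begin{proof}
We use induction on $\dim W$. For $W=\{0\}$, we have $\Sigma_n\le1$.

\emph{Step 0: Reformulation.} Let $\Lambda$ be the adjoint of $E^\ell|_W$, acting on the dual space $W^*$. For $j\in\Z$ and $\alpha\in\mathcal A$, let $\psi_j(\alpha)\in W^*$ be the functional $a\mapsto\sum_{k=0}^{\ell-1}\alpha[k](\Theta^{-j\ell}a)[k]$. For a word $p_\cI$ on a window $\cI=\{t+1,\dots,t+m\}$, put
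\[
x_\cI=\sum_{j=1}^m\Lambda^{-j}\psi_{t+j}(p_{t+j}),\qquad \mu(p_\cI)=\prod_{j\in\cI}\mu_j(p_j).
\]
Then $\Lambda^mx_\cI$ is the functional of the word $(p_{t+m},\dots,p_{t+1})$ composed with the isometry $\Theta^{-(t+m)\ell}$. So $\Sigma_m(W)$ is the supremum of the total weight of the words for which $\Lambda^mx_\cI$ lies in a unit ball.

We have $|x_\cI|\le c$. If the window $\cJ$ immediately follows $\cI$, then $x_{\cI\cup\cJ}=x_\cI+\Lambda^{-m}x_\cJ$. Hence $\Sigma_{m+n}\le c\,\Sigma_m\Sigma_n$, uniformly in $W$. It follows that $\Gamma=\lim n^{-1}\log\Sigma_n(W)\ge0$ exists and that $\log\Sigma_n\ge\Gamma n-c$.

It suffices to prove $\Gamma=0$ for each fixed $W$. Indeed, for fixed $n$ we have $\Sigma_n(W_1)\le c\,\Sigma_n(W)$ for all $W_1$ near $W$, with $c$ independent of $n$. Submultiplicativity and compactness then give uniformity. So fix $W$, and suppose that $\Gamma>0$.

Choose an orthonormal basis of $W^*$, and call $\cl{x}_k=\lfloor\Lambda^kx\rfloor$ the level-$k$ cell of $x$. A cell determines the cell at any one lower level up to a bounded number of possibilities. Ambiguities of this kind change entropies by at most $c$. For a random word on $\cI$, define
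\[
\Psi(\cI)=H\big(p_\cI\mid\cl{x_\cI}_m\big)+\Ex\log\mu(p_\cI).
\]
Jensen's inequality within each cell shows that, for every law of the word,
\begin{equation}\label{eq:gibbs}
\Psi(\cI)\le\log\Sigma_m+c=\Gamma m+o(m).
\end{equation}
Let $\cJ$ immediately follow $\cI$, and let $N$ be their total length. Write
\[
S=x_\cI,\qquad Z=\Lambda^{-m}x_\cJ,\qquad X=S+Z .
\]
The cell $\cl X_N$ determines $\cl S_m$ up to bounded ambiguity. Together with $p_\cI$, it determines $\cl Z_N=\cl{x_\cJ}_{N-m}$ in the same sense. The chain rule therefore gives
\begin{equation}\label{eq:sub}
\Psi(\cI\cup\cJ)\le\Psi(\cI)+\Psi(\cJ)-I\big(p_\cI;\cl X_N\mid\cl S_m\big)+c .
\end{equation}

\emph{Step 1: Choice of two windows.} We claim that there is an integer $q\ge1$ with the following property. For all large $m$, there are adjacent windows $\cI,\cJ$ of lengths $m,qm$, together with weights and a random word, such that
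\begin{gather}
I(p_\cI;p_\cJ)=o(m),\qquad I\big(p_\cI;\cl X_N\mid\cl S_m\big)=o(m),\label{eq:a}\\
H\big(\cl S_N\mid\cl S_m\big)\ge\Gamma m-o(m),\qquad\Psi(\cJ)\ge\Gamma qm-o(m).\label{eq:b}
\end{gather}

For each $n$, take a window of length $n$, weights, and a ball that attain at least $\Sigma_n/2$. Draw a word from this ball with probability proportional to its weight. Then $\Psi\ge\Gamma n-c$ for the long window. Fix $m$, let $n\to\infty$, and consider all positions of $\cI\cup\cJ$ inside the long window. We show that each of the following properties holds for at least three quarters of the positions.

(i) $\Psi(\cI\cup\cJ)\ge\Gamma N-o(m)$. Tile the long window by windows of length $N$, with every offset, and apply \eqref{eq:sub}. This shows that the average of $\Psi(\cI\cup\cJ)$ is at least $\Gamma N-c$. Now use \eqref{eq:gibbs} and Markov's inequality.

(ii) $I(p_\cI;p_\cJ)=o(m)$. Pass to a subsequence of $n$ along which, for every $k$, the average entropy of the subwords of length $k$ converges to some $\bar H(k)$. This function is subadditive, so $\bar H(k)/k$ converges. The average mutual information tends to $\bar H(m)+\bar H(qm)-\bar H(N)=o(m)$, and Markov's inequality applies.

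(iii) The map $p_\cI\mapsto\cl S_N$ is injective. To see this, take an eigenvector $a\in W$ of $E$. It has the form $a[k]=\sum_i\xi_i\lambda_i^k$, where the sum runs over zeros of one modulus. For two distinct words, the values of $\Lambda^mS$ at $a$ differ by
\begin{equation}\label{eq:trig}
\sum_i\xi_i\,p(\lambda_i)\,\zeta_i^{-(t+m)\ell},
\end{equation}
where $p\ne0$ is an integer polynomial of degree less than $m\ell$ with coefficients bounded by $2Q$. By (R3), some coefficient $\xi_ip(\lambda_i)$ has modulus at least $\ee^{-cm}$. If there is only one term, this bounds \eqref{eq:trig} from below.

Otherwise, let $G$ be the closed subgroup of the torus generated by $(\zeta_i^{-\ell})_i$. No quotient $\zeta_i/\zeta_j=\lambda_i/\lambda_j$ is a root of unity, so the coordinates are distinct characters of the identity component of $G$. Choose a circle subgroup on which they remain distinct. On each of its cosets, \eqref{eq:trig} is a trigonometric polynomial of bounded degree whose coefficients have moduli $|\xi_ip(\lambda_i)|$. Factoring this polynomial shows that its modulus is at most $\epsilon\ee^{-cm}$ only on a fraction $O(\epsilon^{\kappa})$ of the coset, where $\kappa>0$ is fixed. There are at most $(4Q+1)^{m\ell}$ polynomials $p$. So with $\epsilon=\ee^{-c'm}$ and $c'$ large, the union of these closed exceptional sets has Haar measure below $1/8$. The rotation on $G$ is uniquely ergodic. Hence, for three quarters of the positions, all differences \eqref{eq:trig} have modulus at least $\ee^{-(c+c')m}$.

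In both cases, (iii) follows from \eqref{eq:decay} once $q$ is large enough, independently of $m$.

Take a position with all three properties. By (i), \eqref{eq:gibbs} and \eqref{eq:sub}, the second parts of \eqref{eq:a} and \eqref{eq:b} hold, and $\Psi(\cI)\ge\Gamma m-o(m)$. By (iii) and $\mu\le1$, we have $H(\cl S_N\mid\cl S_m)=H(p_\cI\mid\cl S_m)\ge\Psi(\cI)$. This proves the claim.

\emph{Step 2: Approximate translation invariance of $Z$.} Choose $c_0$ so that a level-$k$ cell meets at most $\ee^{c_0j}$ cells of level $k+j$ for $j\geq1$, and so that a unit ball meets at most $\ee^{c_0}/2$ unit cubes of the grid. Put $\delta=\Gamma/q$ and $\epsilon_0=\delta/(4c_0)$, and fix an integer $j_0\ge4c_0/\delta$. Let $m\to\infty$ through multiples of $j_0$. For $k=m,m+j_0,\dots,N$, let $\cF_k$ be the partition generated by $\cl S_m,\cl S_{m+j_0},\dots,\cl S_k$. By a \emph{sample}, we mean a uniformly chosen $k<N$ from this list, together with an atom of $\cF_k$ drawn according to its probability.

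Call a sample \emph{spread} if two independent copies $S,S'$ within the atom satisfy $|\Lambda^{k+j_0}(S-S')|\ge1$ with probability at least $\epsilon_0$. The entropy of $\cl S_{k+j_0}$ in an atom is always at most $c_0j_0$. If the sample is not spread, it is at most $c_0+\epsilon_0c_0j_0\le\delta j_0/2$. By \eqref{eq:b} and the chain rule, its average is at least $\delta j_0-o(1)$. Thus a sample is spread with probability at least $2\epsilon_0-o(1)$.

Let $j_1$ be a fixed multiple of $j_0$, to be chosen in Step~3. The partitions $\cF_k$ are determined by $p_\cI$. So by \eqref{eq:a} and the chain rule, both
\[
I(\cF_{k+j_1};Z\mid\cF_k)\quad\text{and}\quad I(\cF_{k+j_1};\cl X_N\mid\cF_k)
\]
have average $o(1)$ over $k\le N-j_1$. By Pinsker's inequality, the following holds for all samples outside a set of probability $o(1)$. Conditioning further on an atom of $\cF_{k+j_1}$ changes the law of $Z$ and the law of $\cl X_N$ by $o(1)$ in total variation, except on subatoms of total conditional probability $o(1)$.

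If such a sample is spread, it contains two nonexceptional subatoms with values of $S$ whose difference $s$ satisfies
\begin{equation}\label{eq:s}
|\Lambda^{k+j_0}s|\ge1,\qquad|\Lambda^ks|\le c .
\end{equation}
Let $\mathcal L$ be the law of $Z$ in the atom. Couple the laws of $(S,Z)$ in the two subatoms so that the cells $\cl{S+Z}_N$ agree with probability $1-o(1)$. Then couple each of the two $Z$ components maximally to $\mathcal L$. We obtain variables $Z,Z'$, both with law $\mathcal L$, such that
\begin{equation}\label{eq:couple}
|\Lambda^{k+j_1}(Z'-Z-s)|\le c\quad\text{with probability }1-o(1),
\end{equation}
where $c$ does not depend on $j_1$. For large $m$, the samples that admit \eqref{eq:s} and \eqref{eq:couple} have probability at least $\epsilon_0$.

\emph{Step 3: Entropy along an eigenvector.} Fix a large multiple $n_0$ of $j_0$. In the rest of the proof, the constants $c$ do not depend on $n_0$.

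The eigenvalues of $\Lambda$ are positive. So every orbit of the map $x\mapsto\Lambda^{-1}x/|\Lambda^{-1}x|$ on the unit sphere converges to an eigenvector, and every invariant probability measure is carried by eigenvectors. Consequently, the fraction of a long orbit segment spent outside a given neighborhood of the eigenvectors tends to zero, uniformly in the starting point. Hence there is $i_0=i_0(n_0)$ with the following property. For every $s$ satisfying \eqref{eq:s}, at least half of the integers $i\in[i_0,2i_0]$ admit a unit eigenvector $e$ such that, with $t=k-i$,
\begin{equation}\label{eq:dir}
|\Lambda^{t+n_0}s|\le\tfrac13,\qquad\big|\Lambda^{n_0}\big(\Lambda^ts/|\Lambda^ts|-e\big)\big|\le\tfrac13 .
\end{equation}
By averaging, we can fix one $i$ for each $m$ so that \eqref{eq:s}--\eqref{eq:dir} hold on a set of samples of probability at least $\epsilon_0/2$. We call these samples \emph{good}.

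Consider a good sample, and write $\Lambda e=\ee^\chi e$. Let $\tau$ be uniform on $[0,1]$ and independent of $Z$. Starting from $Z$, apply the Markov kernel of the coupling \eqref{eq:couple} $\lfloor\tau/|\Lambda^ts|\rfloor$ times. The result $Z''$ again has law $\mathcal L$. By \eqref{eq:s}, the number of steps is bounded in terms of $i_0$ and $j_0$. We choose $j_1$ so large that the errors in \eqref{eq:couple}, multiplied by $\Lambda^{t+n_0}$ instead of $\Lambda^{k+j_1}$, add up to at most $1/3$. Put $Y=Z+\tau\Lambda^{-t}e$. Then \eqref{eq:dir} gives
\[
|\Lambda^{t+n_0}(Z''-Y)|\le1\quad\text{with probability }1-o(1).
\]
On this event, $\cl Z_t$ determines $\cl{Z''}_t$, and $\cl{Z''}_{t+n_0}$ determines $\cl Y_{t+n_0}$, both up to bounded ambiguity. In all cases, $\cl Y_{t+n_0}$ takes at most $\ee^{cn_0}$ values given $\cl Z_t$. Since $Z''$ and $Z$ have the same law, for large $m$ we obtain
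\[
H\big(\cl Y_{t+n_0}\mid\cl Z_t\big)\le H\big(\cl Z_{t+n_0}\mid\cl Z_t\big)+c .
\]

Let $W_0=\ker e\subset W$. Since $E$ has positive eigenvalues, it is a polynomial in $E^\ell$. Thus $W_0\in\cG$, and $\ell h(W_0)=\ell h(W)-\chi$. Let $\Pi$ denote restriction of functionals to $W_0$. It maps the objects of Step~0 for $W$ to those for $W_0$, and $\Pi Y=\Pi Z$. Given $Z$, the vector $\Lambda^{t+n_0}Y$ is uniform on a segment of length $\ee^{\chi n_0}$, so $H(\cl Y_{t+n_0}\mid Z)\ge\chi n_0-c$. By the chain rule, within a good atom,
\begin{equation}\label{eq:sat}
H\big(\cl Z_{t+n_0}\mid\cl Z_t\big)\ge\chi n_0+H\big(\cl{\Pi Z}_{t+n_0}\mid\cl Z_t\big)-c .
\end{equation}

\emph{Step 4: Contradiction.} Number the letters of $\cI\cup\cJ$ from $1$ to $N$. For a sample, put $\cB=\{t+1,\dots,t+n_0\}$, where $t=k-i$. Restrict $k$ to a suitable residue class modulo $n_0$, and discard a bounded number of values at both ends. Then the blocks $\cB$ tile $\cJ$ up to a bounded number of letters, and a sample is good with probability at least $\epsilon_0/4$.

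Let $p_{\le t}$ denote the first $t$ letters, which include $p_\cI$. Given $p_{\le t}$, the cell $\cl Z_t$ takes boundedly many values, and $\cl Z_{t+n_0}$ determines $\cl{x_\cB}_{n_0}$ up to bounded ambiguity. Apply \eqref{eq:gibbs} to the conditional laws of $p_\cB$. Within every atom, we get
\begin{equation}\label{eq:blk}
H\big(\cl Z_{t+n_0}\mid\cl Z_t\big)\ge H(p_\cB\mid p_{\le t})+\Ex\log\mu(p_\cB)-\log\Sigma_{n_0}(W)-c .
\end{equation}
Within a good atom, apply the same argument to the last entropy in \eqref{eq:sat}, using the weights $\ee^{-\chi}\mu_j$ for $W_0$. The terms $\chi n_0$ cancel. So \eqref{eq:blk} holds there with $\Sigma_{n_0}(W_0)$ in place of $\Sigma_{n_0}(W)$. By the induction hypothesis, $\log\Sigma_{n_0}(W_0)\le o(n_0)$ uniformly in $W_0$.

Now average over the atoms, recalling that conditioning reduces entropy. Then sum over $t$, using $H(\cl Z_{t+n_0})\ge H(\cl Z_t)+H(\cl Z_{t+n_0}\mid\cl Z_t)-c$. This yields
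\[
H(\cl Z_N)\ge H(p_\cJ\mid p_\cI)+\Ex\log\mu(p_\cJ)-\big((1-\epsilon_0/4)\Gamma+\epsilon(n_0)\big)qm-o(m),
\]
where $\epsilon(n_0)\to0$ as $n_0\to\infty$. By \eqref{eq:a}, it follows that
\[
\Psi(\cJ)=H(p_\cJ)-H(\cl Z_N)+\Ex\log\mu(p_\cJ)\le\big((1-\epsilon_0/4)\Gamma+\epsilon(n_0)\big)qm+o(m).
\]
Since $\epsilon_0$ does not depend on $n_0$, this contradicts \eqref{eq:b} when $n_0$ is large.
\end{proof}

\subsection{An upper bound for every offset}

Through Parseval's identity, Proposition~\ref{pr:count} controls averages over the offset $\theta$. We need a bound that holds for each $\theta$.

\begin{prop}\label{pr:up}
Let $f:\T^\ell\to(0,\infty)$ be continuous, and let $R>0$. Then, uniformly in $W\in\cG$ and $\theta$,
\[
\M_R^Wf^{\otimes n}(\theta)\le\ee^{o(n)}\max\Big\{\int f,\ \ee^{-\ell h(W)}\max f\Big\}^n .
\]
\end{prop}
\begin{proof}
We may take $R=1$ and fix the value $h_0$ of $h(W)$. If the second term in the maximum is the larger one, replace $f$ by $\max\{f,s\}$, with the constant $s$ chosen to make the two terms equal. After scaling, we may thus assume that $\int f=1$ and $f\le\ee^{\ell h_0}$. Put $N=n\ell$ and $F=f^{\otimes n}$, and fix $\epsilon>0$.

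Draw $a$ from the unit ball of $W$ with density proportional to $F(\theta+a_{[0,N)})$. Let $\Delta$ be the relative entropy of this law with respect to the uniform one. Then
\begin{equation}\label{eq:free}
\log\M_1F(\theta)=\Ex\log F(\theta+a_{[0,N)})-\Delta .
\end{equation}
Let $X$ be the sum of $\theta+a_{[0,N)}$ and an independent noise vector. The noise has independent coordinates with a smooth positive density $\rho_0$ on $\T$. We choose $\rho_0$, depending only on $f$ and $\epsilon$, so concentrated near zero that
\begin{equation}\label{eq:noise}
\Ex\log F(\theta+a_{[0,N)})\le\Ex\log F(X)+\epsilon N .
\end{equation}
For a time interval $\cI$, let $\rho_\cI$ be the density of $X_\cI$. It is $L$-smooth, with $L$ depending only on $\rho_0$. Moreover, $\Ex\log\rho_\cI$ lies between $0$ and the length of $\cI$ times $\log\max\rho_0$. Here and below, functions under $\Ex$ are evaluated at $X$.

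Fix lengths $m_1,\dots,m_{k_0}$ with $k_0>1+\epsilon^{-1}\log\max\rho_0$. Here $m_1$ is a sufficiently large multiple of $\ell$, and each further length is a sufficiently large multiple of the preceding one. We may assume that $m_{k_0}$ divides $N$. By the pigeonhole principle, there are consecutive lengths $m'<m$ in the list such that
\begin{equation}\label{eq:pig}
\sum_\cI\Ex\log\rho_\cI\le\sum_\cJ\Ex\log\rho_\cJ+\epsilon N ,
\end{equation}
where $\cI$ and $\cJ$ run over the partitions of $[0,N)$ into intervals of lengths $m$ and $m'$, respectively. Define
\[
g_\cJ=\min\big\{\rho_\cJ,\ (\ee^{h_0m'}\rho_\cJ)^{1/2}\big\},\qquad g_\cI=\bigotimes_{\cJ\subset\cI}g_\cJ,\qquad\tilde g_\cI=\M_4^{W_\cI}g_\cI ,
\]
where $W_\cI=\sigma^{\min\cI}W$. These functions are $L$-smooth. Also, $\int g_\cJ\le1$ and $\int g_\cJ^2\le\ee^{h_0m'}$.

We claim that
\begin{equation}\label{eq:L2}
\int g_\cI\tilde g_\cI\le\ee^{\epsilon m}.
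\end{equation}
Let $\bar g_\cJ$ be the Fej\'er mean of $g_\cJ$ of degree $Q$ in each variable. By smoothness, $\bar g_\cJ\ge g_\cJ/2$ for some $Q=Q(m',L)$. The squared moduli of the Fourier coefficients of $\bar g_\cJ$ form a weight $\mu_\cJ$ for $W$, with $m'$ in the role of $\ell$. Take an integrable function $\kappa\ge0$ on $W_\cI$ that is at least one on the ball of radius $4$, and whose Fourier transform $\hat\kappa$ is supported in the unit ball. By Parseval's identity,
\[
\int g_\cI\tilde g_\cI\le c\,4^{m/m'}\sum_p\big|\hat\kappa(\pi_{W_\cI}(p))\big|\prod_{\cJ\subset\cI}\mu_\cJ(p_\cJ)\le c\,4^{m/m'}\Sigma_{m/m'}(W_\cI).
\]
So \eqref{eq:L2} follows from Proposition~\ref{pr:count} and the choice of the lengths.

By \eqref{eq:balls}, we have $\M_2(g_\cI/\tilde g_\cI)\le c$ everywhere. Lemma~\ref{lem:casc} then shows that $G=\bigotimes_\cI(g_\cI/\tilde g_\cI)$ satisfies $\sup\M_1G\le c^{N/m}\le\ee^{\epsilon N}$. Jensen's inequality, applied to $a$ for each value of the noise, gives $\Ex\log G\le\Delta+\log\sup\M_1G$. Applied to \eqref{eq:L2}, it gives $\Ex\log(g_\cI\tilde g_\cI/\rho_\cI)\le\epsilon m$. Adding these inequalities and using \eqref{eq:pig}, we find that
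\[
\Delta+2\epsilon N\ge\sum_\cI\Ex\log\frac{g_\cI^2}{\rho_\cI}\ge\sum_\cJ\Ex\log\min\{\rho_\cJ,\ee^{h_0m'}\}-\epsilon N .
\]

Let $F_\cJ$ be the factor of $F$ on $\cJ$. It has integral one and is at most $\ee^{h_0m'}$. Therefore
\[
\Ex\log\frac{F_\cJ}{\min\{\rho_\cJ,\ee^{h_0m'}\}}\le\Ex\log\Big(1+\frac{F_\cJ}{\rho_\cJ}\Big)\le1\le\epsilon m' .
\]
Hence $\Ex\log F(X)\le\Delta+4\epsilon N$. By \eqref{eq:free} and \eqref{eq:noise}, we conclude that $\log\M_1F(\theta)\le5\epsilon N$.
\end{proof}

\subsection{A lower bound for every offset}

Concentration of measure turns the upper bound into a matching lower bound.

\begin{prop}\label{pr:low}
Let $0<\beta<h$, and let $f:\T^\ell\to[\ee^{-\beta\ell},1]$ be Lipschitz. For every $\epsilon>0$, there is $R$ such that $\inf_\theta\M_R^Vf^{\otimes n}(\theta)\ge(\ee^{-\epsilon}\int f)^n$ for all large $n$.
\end{prop}
\begin{proof}
Put $\gamma=\log\int f\le0$. Take $t\in(0,1)$ with $(1+t)\beta\le h$. For large $m$, define
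\[
F=f^{\otimes m},\qquad Y=\M_1F,\qquad G=\frac F{\M_2F},\qquad G_t=\frac F{(\M_2F)^{1+t}} .
\]

First, we bound $\int G_t$. Regard $\log Y$ as a function of $m$ independent uniform blocks. Changing one block changes it by at most $\beta\ell$. The bounded differences inequality \cite{McD89} then gives $\Ex Y^{\pm t}\le\exp(\pm t\,\Ex\log Y+t^2\beta^2\ell^2m/8)$. We have $\Ex Y=\ee^{\gamma m}$, and Proposition~\ref{pr:up} gives $\sup Y\le\ee^{\gamma m+o(m)}$. So $\Ex Y^t\ge\Ex Y/(\sup Y)^{1-t}\ge\ee^{t\gamma m-o(m)}$. Together with \eqref{eq:balls}, this yields
\begin{equation}\label{eq:neg}
\int G_t=\int\M_1G_t\le c\,\Ex Y^{-t}\le\exp\big((-t\gamma+t^2\beta^2\ell^2/4)m+o(m)\big).
\end{equation}
The right-hand side is at least one for large $m$, while $\ee^{-h\ell m}\max G_t\le1$ by the choice of $t$.

Next, let $R$ be an even integer. All averages of $F$ lie in $[\ee^{-\beta\ell m},1]$. So for every $\theta$, there is an even $R'\in[2,R]$ such that $\M_{R'+2}F(\theta)\le\ee^{2\beta\ell m/R}\M_{R'}F(\theta)$. By \eqref{eq:balls}, with a constant $c_R$ independent of $m$,
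\[
\M_RG(\theta)\ge c_R^{-1}\frac{\M_{R'}F(\theta)}{\M_{R'+2}F(\theta)}\ge c_R^{-1}\ee^{-2\beta\ell m/R}.
\]
The smoothness constant of $G$ does not depend on $m$. After enlarging $c_R$, Lemma~\ref{lem:casc} thus gives $\M_{2R}G^{\otimes n}\ge(c_R^{-1}\ee^{-2\beta\ell m/R})^n$ everywhere.

Finally, $G^{1+t}=F^tG_t$. By H\"older's inequality,
\[
(\M_{2R}G^{\otimes n})^{1+t}\le(\M_{2R}F^{\otimes n})^t\,\M_{2R}G_t^{\otimes n}.
\]
We bound the last factor by Proposition~\ref{pr:up}, with block length $m\ell$, and by \eqref{eq:neg}. The result is
\[
\liminf_{n\to\infty}\frac{\log\inf\M_{2R}f^{\otimes mn}}{mn}\ge\gamma-\frac{t\beta^2\ell^2}4-\frac{4\beta\ell}{tR}-o(1)\qquad(m\to\infty).
\]
Now choose $t$ small, then $R$ large, and then $m$ large. Lengths that are not multiples of $m$ cost only a bounded factor.
\end{proof}

\section{Detection thresholds for non-minimum phase systems}\label{sec:main}

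\subsection{A limit on all quantized attacks}

By Lemma~\ref{lem:dec}, the rounding error $w$ of an admissible attack agrees modulo $d$, for $k\ge0$, with a nonzero element of $V$. Our first main result says that such a sequence cannot be confined to a small set.

\begin{theo}\label{th:conv}
Under Assumption~\ref{as:1}, the following holds for almost every $T\in\mathcal T$. For every nonzero $a\in V$ and every $\ell\ge1$, the closure of $\{a_{[k,k+\ell)}\bmod1:k\ge0\}$ in $\T^\ell$ has measure at least $\ee^{-h\ell}$.
\end{theo}
\begin{proof}
If the conclusion fails at $T$, then all the blocks lie in a finite union $K$ of closed rational boxes with $|K|<\ee^{-h\ell}$. There are countably many pairs $(\ell,K)$. So fix one of them, and fix a regular period $T_0$ at which $|K|<\ee^{-h\ell}$. By Lemma~\ref{lem:reg} and a countable covering argument, it suffices to find a neighborhood $\mathcal N$ of $T_0$ in which almost no period admits a nonzero trajectory with all blocks in $K$. Below, $\lambda_i$, $\dot\lambda_i$, $h$, $V$ and $\cG$ refer to $T_0$.

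Choose $\beta>h$, $\delta\in(0,1/16)$, and a continuous $f:\T^\ell\to(0,1]$ such that $\int f\le\ee^{-\beta\ell}$ and $f=1$ within $l_\infty$ distance $2\delta$ of $K$. Let $\mathcal D$ be the set of indices of the zeros with a given modulus $\ee^\chi$, and let $M\ge1$ be an integer. Let $\Omega$ be the set of pairs $(T,a)$ with $T\in\mathcal N$ and real $a[k]=\sum_i\xi_i\lambda_i(T)^k$, such that all blocks of $a$ with $k\ge0$ lie in $K$ and
\[
\max_i|\xi_i|\le M,\qquad\max_{i\in\mathcal D}|\xi_i|\ge1/M,\qquad\xi_i=0\ \text{ whenever }|\lambda_i|>\ee^\chi .
\]
It is enough to show that the periods occurring in $\Omega$ form a null set, for a neighborhood $\mathcal N$ that does not depend on $M$. Call two pairs \emph{$n$-close} if $|a[k]-a'[k]|\le1$ for $0\le k\le n$.

\emph{Step 1: Linearization.} Let $(T,a)$ and $(T',a')$ in $\Omega$ be $n$-close, with $n\ge2r$. Put
\[
\alpha_i=\xi_i\lambda_i(T)^n,\qquad e=\sigma^n(a'-a),\qquad g_T(z)=\prod_i(z-\lambda_i(T)).
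\]
Since $g_{T'}(\sigma)a'=0$, we have
\begin{equation}\label{eq:rec}
(g_{T'}(\sigma)e)[k]=-\sum_i\alpha_i\,g_{T'}(\lambda_i(T))\,\lambda_i(T)^k .
\end{equation}
As $\mathcal N$ shrinks, $g_{T'}(\lambda_i(T))=-(T'-T)\big(\dot\lambda_i\,g'_{T_0}(\lambda_i)+o(1)\big)$, and $\dot\lambda_i\,g'_{T_0}(\lambda_i)\neq0$. The left-hand side of \eqref{eq:rec} is bounded for $-2r<k\le-r$. Inverting a Vandermonde matrix, we get
\begin{equation}\label{eq:dT}
|T'-T|\max_i|\alpha_i|\le c ,
\end{equation}
where $c$ is independent of $M$ and $n$.

Define the real sequence $a_*[k]=\sum_{i\in\mathcal D}\alpha_i\dot\lambda_i\,k\lambda_i^{k-1}$, and put $W=V\oplus\R a_*$. Since $Ea_*-\ee^\chi a_*\in V$, we have $W\in\cG$ and $h(W)=h+\chi$. This space depends only on $(T,a)$ and $n$. Let $\hat a\in(T'-T)a_*+V$ be the sequence that agrees with $e$ for $-r<k\le0$. By \eqref{eq:dT}, we have $|\hat a|\le c_1$ for a constant $c_1$ independent of $M$ and $n$. Moreover,
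\[
(g_{T_0}(\sigma)\hat a)[k]=(T'-T)\sum_{i\in\mathcal D}\alpha_i\dot\lambda_i\,g'_{T_0}(\lambda_i)\lambda_i^k .
\]
Compare this recurrence with \eqref{eq:rec} on a fixed range of $k$. By (R2) and \eqref{eq:dT}, the terms of \eqref{eq:rec} with $i\notin\mathcal D$ tend to zero as $n\to\infty$, uniformly on $\Omega$. The differences between the remaining terms, and between the coefficients, tend to zero as $\mathcal N$ shrinks, uniformly in $M$ and $n$. So for each $m$, there are a neighborhood $\mathcal N$ independent of $M$ and an integer $n_1$ such that, for $n\ge n_1$,
\begin{equation}\label{eq:lin}
|a'[n+k]-a[n+k]-\hat a[k]|\le\delta\qquad(0\le k\le m).
\end{equation}

\emph{Step 2: Counting.} Let $m$ be a multiple of $\ell$, and let $n\ge n_1$. Consider a subset of $\Omega$ whose members are pairwise $n$-close, and fix a member $(T,a)$. Choose a maximal family of members whose sequences pairwise differ by more than $1/2$ somewhere on $[n,n+m]$, and let $\mathsf N$ be its size. By maximality, the subset splits into at most $\mathsf N$ subsets of pairwise $(n+m)$-close members.

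Let $\mathcal E=\{x\in W:|\sigma^mx|\le c_2\delta\}$. By \eqref{eq:decay}, for a small constant $c_2$, its elements have norm at most one and satisfy $|x[k]|\le\delta$ for $k\le m$. Its volume is a constant multiple of $\ee^{-(h+\chi)m}$. By \eqref{eq:lin}, the sets $\hat a+\mathcal E$ belonging to the chosen family are disjoint. On each of them, $f^{\otimes m/\ell}((\sigma^na+x)_{[0,m)})=1$, because the blocks of $a'$ lie in $K$. Proposition~\ref{pr:up} with $R=c_1+1$ now gives
\[
\mathsf N\le\ee^{o(m)}\max\{\ee^{(h+\chi-\beta)m},1\}.
\]
Put $\kappa=\min\{\beta-h,\chi\}/3$. Fix $m$ so large that $\mathsf N\le\ee^{(\chi-2\kappa)m}$. Then take $\mathcal N$ as in Step~1, and small enough that $|\lambda_i(T)|\ge\ee^{\chi-\kappa}$ on $\mathcal N$ for $i\in\mathcal D$.

The set $\Omega$ is covered by finitely many sets of pairwise $n_1$-close members. By iteration, for $n=n_1+jm$ it is covered by $O(\ee^{(\chi-2\kappa)n})$ sets of pairwise $n$-close members. By \eqref{eq:dT}, the periods in each of these sets lie in an interval of length $O(\ee^{-(\chi-\kappa)n})$. The total length is $O(\ee^{-\kappa n})$, which tends to zero.
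\end{proof}

\subsection{Optimal attacks and the exact threshold}

We now show that this volume constraint is the only obstacle for the attacker. Define the compact set of rounding error patterns accepted at level $D$ by
\[
K_n(M,D)=\Big\{w_{[0,n)}/d\bmod1:\ \|w\|_\infty\le M,\ \ \frac1n\sum_{k=0}^{n-1}\phi(\sigma^kPw)\le D\Big\}\subset\T^n .
\]
Here $w$ ranges over real sequences, with no integrality constraint. The following is our second main result.

\begin{theo}\label{th:main}
Under Assumption~\ref{as:1}, the following holds for almost every $T\in\mathcal T$. For every $d>0$ and every statistic $\phi$,
\begin{equation}\label{eq:main}
J_\phi^*=\inf\Big\{D:\ \limsup_{n\to\infty}|K_n(M,D)|^{1/n}\ge\prod_{i=1}^r|\lambda_i|^{-1}\ \text{ for some }M\Big\}.
\end{equation}
The inequality ``$\le$'' holds for every regular $T$.
\end{theo}
\begin{proof}
Denote the right-hand side by $D^*$. Let $T$ be regular and satisfy Theorem~\ref{th:conv}. Let $b=w-a$ be admissible, and let $D>J_\phi(b)$. For all large $n$ and all $k\ge0$, the block $a_{[k,k+n)}\equiv w_{[k,k+n)}$ lies in $K_n(\|w\|_\infty,D)$. This set therefore has measure at least $\ee^{-hn}$. Hence $J_\phi^*\ge D^*$.

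For the reverse inequality, let $T$ be regular and let $D>D^*$. Put $\Phi(w)=\phi(Pw)$. The impulse response of $P$ is summable, so $\Phi$ has fading memory. By compactness, it has the following property.
\begin{enumerate}
\item[(U)] For all $M',\epsilon>0$, there are $\delta\in(0,1)$ and $k_0$ such that $|\Phi(w)-\Phi(w')|\le\epsilon$ whenever $w,w'$ are bounded by $M'$ and differ by at most $\delta$ on $[-k_0,k_0]$.
\end{enumerate}

\emph{Step 1: A margin in volume.} Take $D_0<D$ and $M\ge1$ that satisfy the condition in \eqref{eq:main}. Let $\bar\Phi$ be the maximum of $\Phi$ on the ball of radius $M+1$. By (U), for small $s>0$ and large $n$,
\[
K_n(M,D_0)\times\T^{\lfloor sn\rfloor}\subset K_{n+\lfloor sn\rfloor}(M,D).
\]
So there is $\beta_0\in(0,h)$ such that $|K_\ell(M,D)|\ge\ee^{-\beta_0\ell}$ for arbitrarily large $\ell$. Fix $\beta\in(\beta_0,h)$ and $\epsilon>0$, and take $\delta,k_0$ from (U) with $M'=M+1$. Choose such an $\ell$ with $k_0\le\epsilon\ell$ and $(\beta-\beta_0)\ell\epsilon>\log4$. Put $K=K_\ell(M,D)$. Call a block \emph{bad} if its $l_\infty$ distance from $K$ is at least $\delta$.

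\emph{Step 2: One stage of the attack.} Choose a Lipschitz $f:\T^\ell\to[\ee^{-\beta\ell},1]$ that equals one on $K$ and $\ee^{-\beta\ell}$ on bad blocks. Put $\bar f=\int f\ge\ee^{-\beta_0\ell}$ and $f_1=\max\{f,\bar f\}$. By Propositions~\ref{pr:low} and~\ref{pr:up}, there is $R$ such that, for large $n$ and all $\theta$,
\[
\M^V_Rf^{\otimes n}(\theta)\ge(\bar f/2)^n,\qquad\M^V_Rf_1^{\otimes n}(\theta)\le\ee^{o(n)}(2\bar f)^n .
\]
At a point with at least $\epsilon n$ bad blocks, we have $f^{\otimes n}\le\ee^{-(\beta-\beta_0)\ell\epsilon n}f_1^{\otimes n}$. By the choice of $\ell$, such points cannot account for the whole of the first average. Thus, for large $N=n\ell$ and every $\theta\in\T^N$, there is $a\in V$ with $|a|\le R$ such that $\theta+a_{[0,N)}$ has fewer than $\epsilon n$ bad blocks.

\emph{Step 3: Concatenation.} Start from any $a^{(-1)}\in V$ of norm $3R$. At stage $j\ge0$, apply Step~2 to $\theta=a^{(j-1)}_{[jN,(j+1)N)}$. This gives a correction $a_j$, and we put
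\[
a^{(j)}=a^{(j-1)}+\sigma^{-jN}a_j .
\]
On $[jN,(j+1)N)$, choose $\tilde w\equiv a^{(j)}\pmod1$ as follows. On a block that is not bad, take $\tilde w$ within $\delta$ of the initial block of a sequence that witnesses membership in $K$. On a bad block, take $|\tilde w[k]|\le1/2$. During this stage, the attacker injects the integers
\[
b[k]=\tilde w[k]-a^{(j)}[k].
\]
Set $\tilde w[k]=0$ for $k<0$. By (U), the average of $\Phi(\sigma^k\tilde w)$ over each stage is at most $D+\epsilon+3\epsilon\bar\Phi$. The last term accounts for the bad blocks and for the ends of the other blocks.

For large $N$, \eqref{eq:decay} shows that $a^{(j)}$ converges to some $a\in V$ with $|a|\ge R$. Put $w=b+a$. On stage $j$, the difference $w-\tilde w=a-a^{(j)}$ has $l_1$ norm at most $cR$. The same bound holds for $w-\tilde w=a$ on $k<0$. So $w$ is bounded, and $b$ is admissible by Lemma~\ref{lem:dec}.

For any $\delta'>0$, at most $cR/\delta'$ entries of $w-\tilde w$ in a stage exceed $\delta'$ in modulus. By (U) with $M'=M+1+cR$, replacing $\tilde w$ by $w$ therefore changes the stage averages by $o(1)$ as $N\to\infty$, uniformly in $j$. Hence $J^*_\phi\le D+\epsilon+3\epsilon\bar\Phi$. Now let $\epsilon\to0$ and then $D\to D^*$.
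\end{proof}

The attack in this proof differs from those of \cite{KI} in that it uses preview. Once per stage, it resets the state of the zero dynamics. A bounded reset has about $\ee^{hN}$ distinguishable continuations over $N$ samples, and the attacker selects one whose rounding errors are accepted.

We remark that the theorem also covers observer-based detection in a feedback loop. Consider an observer driven by $v$ and $y$, with gain $L_o$ such that $A-L_oC$ is stable. However $v$ is generated, the attack adds $(1+C(zI-A)^{-1}L_o)^{-1}Pb$ to the residual. The filter in front of $P$ is stable and has a stable inverse, so it can be absorbed into $\phi$. Formula \eqref{eq:main} then gives the infimal level of unbounded attacks whose effect on the residual is bounded.

\subsection{The windowed $\chi^2$ detector}

For the mean-square error, the formula gives explicit bounds.

\begin{cor}\label{cor:chi}
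Let $\phi(y)=y[0]^2$. Under Assumption~\ref{as:1}, for almost every $T\in\mathcal T$,
\[
\frac{(CBd)^2}{2\pi\ee}\le J^*_\phi\le\frac{(CBd)^2}{12}.
\]
If in addition $\prod_i|\lambda_i|\ge3$, then $J^*_\phi\le(1+10^{-6})(CBd)^2/(2\pi\ee)$.
\end{cor}
\begin{proof}
Let $\tilde P(z)=zP(z)\prod_i(\bar\lambda_iz-1)/(z-\lambda_i)$. This system and its inverse are causal and stable, and $|\tilde P|=|P|$ on the unit circle. Its feedthrough term has modulus $g=|CB|\ee^h$. So its action on the first $n$ samples is a triangular matrix $\tilde P_n$ with determinant $\pm g^n$. By Parseval's identity and exponential stability, for $\|w\|_\infty\le M$,
\[
\|(Pw)_{[0,n)}\|_2=\|\tilde P_nw_{[0,n)}\|_2+O(M).
\]
Reduction modulo one does not increase volume. The formula for the volume of a Euclidean ball thus gives
\begin{equation}\label{eq:vol}
\limsup_{n\to\infty}|K_n(M,D)|^{1/n}\le\sqrt{2\pi\ee D}/g .
\end{equation}
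With \eqref{eq:main}, this proves the lower bound.

For the upper bounds, let $Y$ have a density on $(-g/2,g/2)$ with differential entropy at least $\log|CB|$, and let $D>\Ex Y^2$. By the law of large numbers, the vectors in $(-g/2,g/2)^n$ with mean square below $(D+\Ex Y^2)/2$ have volume at least $|CB|^n\ee^{-o(n)}$. Their preimages under $\tilde P_n$ are bounded independently of $n$. They are also distinct modulo one. Indeed, if two of them were congruent, their images would differ by at least $g$ at the first coordinate where they disagree. Hence $|K_n(M,D)|\ge\ee^{-hn-o(n)}$ for some $M$, and so $J_\phi^*\le\Ex Y^2$.

Taking $Y/|CB|$ uniform on $(-1/2,1/2)$ gives the constant $1/12$. If $\ee^h\ge3$, let $Y/|CB|$ be a centered normal variable of variance $s^2=(1+10^{-6})/(2\pi\ee)$, conditioned to lie in $(-3/2,3/2)$. Its second moment is at most $s^2$. Let $t=3/(2s)>6$, and let $p_0>1-2\cdot10^{-9}$ be the probability of the conditioning event. The differential entropy of $Y/|CB|$ is
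\[
\tfrac12\log(1+10^{-6})+\log p_0-\frac{t\,\ee^{-t^2/2}}{\sqrt{2\pi}\,p_0}>4\cdot10^{-7}-3\cdot10^{-9}-4\cdot10^{-8}>0,
\]
as required.
\end{proof}

The ratio $2\pi\ee/12$ of the two bounds is the familiar $1.53$~dB gain of vector quantization over scalar quantization \cite{ZF96}. Here it is provided by the unstable zeros of a plant of fixed order.

The bound \eqref{eq:vol} also quantifies the tradeoff suggested in \cite{KI}. Suppose that, for every $n$, the blocks of length $n$ of the ideal control input $u$ are dense modulo $d$. Let $v$ be any quantized input with $\|v-u\|_\infty\le M$, and suppose that the level \eqref{eq:J} of $v-u$ for this statistic is less than $D$. Then $K_n(M,D)=\T^n$ for large $n$, and hence $D\ge\ee^{2h}(CBd)^2/(2\pi\ee)$. So when the last statement of Corollary~\ref{cor:chi} applies, the root-mean-square error that quantization imposes on the operator is at least $(1-10^{-6})\prod_i|\lambda_i|$ times the one it imposes on the attacker.

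\section{Numerical Example}\label{sec:ex}

We evaluate the results for the plant used in \cite{KI}, with $d=1$. Its transfer function is
\[
\frac{s+1}{s^4+2s^3+3s^2+s+1},
\]
which is stable and has dc gain one. At $T=0.5$, we have $CB\approx0.01805$, and the zeros are approximately $-3.21$, $-0.24$ and $0.61$. Their moduli are distinct. So, up to a countable set, $\mathcal T$ consists of all periods for which there is an unstable zero.

Corollary~\ref{cor:chi}, including its last statement, applies for almost every $T$ near $0.5$. The root-mean-square threshold there is $|CB|/\sqrt{2\pi\ee}\approx0.0044$, up to a relative error of $10^{-6}$. Every admissible attack exceeds any lower alarm threshold. For any higher threshold, some admissible attack stays below it in all sufficiently long windows. For comparison, the three attacks in \cite{KI} have guaranteed peak errors of $5.717$, $0.038$ and $0.018$. The operator's own quantization error, for inputs with dense blocks, has a root-mean-square level of at least about $0.014$.

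The same plant shows that ``almost every'' cannot be replaced by ``every''. Let $\lambda\approx-3.303$ and $\lambda'\approx0.303$ be the roots of $z^2+3z-1$. By \cite{Ast84}, $6\nu_T(z)/T^3\to(z-1)(z^2+4z+1)$ as $T\to0$, so $\nu_T(\lambda)>0$ for small $T$. The zeros listed above give $\nu_{0.5}(\lambda)<0$. Hence $\lambda$ is a zero of $P$ for some $T\in(0,0.5)$. At that period, the attack $b[k]=\lambda^k+(\lambda')^k$, $k\geq0$, takes integer values and diverges, while its output error decays exponentially.

\section{Conclusion}\label{sec:concl}

We have determined how well input quantization exposes zero dynamics attacks to sliding-window detectors. The result covers stable single-input single-output plants with nonzero dc gain, at almost every sampling period with simple and nonresonant unstable zeros. The threshold is given by a volume formula in which the unstable zeros act as a data rate. For the $\chi^2$ detector, it is positive and nearly explicit.

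Our proof does not certify any particular sampling period, and it gives no effective bound on the preview needed by the attacker. Other questions left open are the extensions to multi-input plants, to resonant zeros, and to detectors that average over the entire past.

\end{document}
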